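# Small Divisors in Data-driven Evolutions of Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almi, Fornasier, and Huber showed that the potential of a discrete elastic rod can be learned from $N$ evolutions of its critical points as $N\to\infty$. We determine how much can be learned when $N$ is finite. The answer is governed by simultaneous Diophantine approximation of the $k=Nd$ load components, where $d$ is the number of free nodes. For convex and nonconvex potentials alike, and for arbitrary boundary data, some competitor satisfies the observed equilibrium equations up to $\delta$ and is wrong by $\delta^{1-1/k}$. This exponent is attained, with constants independent of $N$. Thus one evolution can identify the potential, no finite number gives Lipschitz stability, and order $\log(1/\delta)$ evolutions are necessary and sufficient for an error $O(\delta)$. The exponent persists without noise. From $n$ exact snapshots per evolution, scheduled in advance, the optimal error is $n^{-(1-1/k)}$ up to logarithms. Adaptive snapshots reach $n^{-1}$ up to logarithms.

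## 1 Introduction

### 1.1 Evolutions of critical points of a rod

A slowly loaded mechanical system is almost always seen at equilibrium. A standard model for its motion is the limit as $\varepsilon\to0$ of
$$\varepsilon\dot x=-\nabla_xE(t,x)+u,\qquad x(0)=x_0,\qquad u:=\nabla_xE(0,x_0).\tag{1.1}$$
The constant load $u$ puts the initial state at equilibrium. Building on Agostiniani and Rossi [1], Almi, Fornasier, and Huber [3] studied these limits for random $x_0$ and proposed to learn $E$ from them.

Their application, which is the subject of this paper, is a rod with $d$ free nodes and prescribed end positions $f_1(t),f_2(t)$. Its strains and energy are
$$z=(x_1-f_1(t),\,x_2-x_1,\dots,\,f_2(t)-x_d),\qquad E(t,x)=\sum_{i=1}^{d+1}a(z_i),$$
where the potential $a$ is unknown. In terms of the length $\ell=f_2-f_1$, the equilibrium condition reads
$$a'(z_i)-a'(z_{i+1})=u_i\quad(1\le i\le d),\qquad \sum_{i=1}^{d+1}z_i=\ell.\tag{1.2}$$

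One observes $N$ evolutions $z^\nu(\cdot)$ with their loads $u^\nu$. Competitors belong to
$$A_{M,R}=\{\hat a\in W^{2,\infty}_{\rm loc}(\mathbb R):\|\hat a\|_{W^{2,\infty}(-R,R)}\le M\}$$
and are ranked by
$$\mathcal J_N(\hat a)=\frac1{NT}\sum_{\nu=1}^N\sum_{i=1}^d\int_0^T|\hat a'(z_i^\nu)-\hat a'(z_{i+1}^\nu)-u_i^\nu|^2\,dt.$$
Replacing the empirical average by a mean-field limit $\eta$ gives the functional $\mathcal J_\eta$. In abridged form, [3, Theorem 5.6] is as follows.

**Theorem 1.1** (Almi, Fornasier, and Huber, 2019). *Let $\hat a_N$ minimize $\mathcal J_N$ over finite dimensional sets which approximate $A_{M,R}$. Along suitable subsequences, one obtains a limit $\hat a$ of the minimizers and a limit $\eta$ of the empirical measures such that $\mathcal J_\eta(\hat a)=0$.*

### 1.2 Learning from finitely many evolutions

Theorem 1.1 gives no rate. The simulations in [3, Section 5.2] vary the numbers of evolutions, snapshots, and grid points, and already give a recognizable reconstruction for $N=1$. The later works [2, 4] address the construction of evolutions of critical points.

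For the related problem of learning interaction kernels, error bounds rest on coercivity of the mean-field functional [6]. Optimal statistical rates under that condition are proved in [17], and steady-state data are treated in [11]. We know of no stability estimate or lower bound for the rod at finite $N$.

Our starting point is to perturb the stress $a'$ by a function of the stress itself. If $\hat a'=a'+P\circ a'$, the residual in (1.2) is
$$P(s+u_i)-P(s),\qquad s=a'(z_{i+1}).\tag{1.3}$$
However complicated the evolutions are, they test $P$ only against $k=Nd$ translations. This leads to three results.

**1. A universal lower bound.** There is a competitor with $\mathcal J_N(\hat a)\le\delta^2$ and $\mathcal J_\eta(\hat a)^{1/2}\gtrsim\delta^{1-1/k}$ (Theorem 2.1). Convexity, the absence of jumps, and the choice of boundary data play no role.

**2. Sharpness, uniformly in the number of evolutions.** When the rod sweeps a convex part of the potential, the worst error compatible with a residual $\delta$ is of order $\delta^{1-1/k}$, with constants independent of $N$ (Theorem 3.2). For $d\ge2$, one evolution then identifies $a'$ there, up to a constant. For several wells and an arbitrarily short horizon we obtain the exponent $1-C/N$. The grid can therefore grow exponentially with $N$, whereas it grows linearly in [3].

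**3. The optimal rate from exact snapshots.** For every schedule of $n$ snapshots per evolution, there are two uniformly convex potentials with *identical* data whose stresses differ by $n^{-(1-1/k)}$, up to logarithms. Their evolutions under a new load differ by as much. Equispaced snapshots attain this rate and adaptive ones beat it (Theorem 4.1).

The ingredients have several precedents. The ambiguity by periodic functions in (1.3) is that of Abel's functional equation, and also occurs in camera calibration [10]. Uniqueness from two incommensurable periods on an interval goes back to Fine and Wilf [9]. Diophantine losses are known in periodic boxcar deconvolution [8, 13, 16].

The closest analogue of the first two results is the spectral gap $|G|^{-2/k}$ of random abelian Cayley graphs [12, Theorem D], which extends [5]. We borrow from these works the union bound over Fourier modes. The third result needs a different argument, because the points at which $P$ is sampled depend on the unknown potential. For linear information on a convex symmetric class, adaptivity gains at most a factor of two [15].

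**Notation.** We write $\langle y\rangle=\operatorname{dist}(y,\mathbb Z)$. Since (1.2) does not see constants added to $a'$, we measure errors by
$$\|g\|_B:=\min_{c\in\mathbb R}\|g-c\|_{L^2(B)}.$$
The components of $u^1,\dots,u^N$ are listed as $v=(v_1,\dots,v_k)$, and $p:=\max_j|v_j|$. Constants may depend on $d$. We use repeatedly that, for a Lipschitz function $y$ on an interval $J$ and a Borel function $\phi\ge0$,
$$\int_{y(J)}\phi\le\operatorname{Lip}(y)\int_J\phi\circ y.\tag{1.4}$$

## 2 Resonant competitors

### 2.1 Main assumptions

In Sections 2 and 3 we assume the following.

- **(A1)** $a\in W^{2,\infty}_{\rm loc}(\mathbb R)$, $\|a\|_{W^{2,\infty}(-R,R)}<M$, and $f_1,f_2\in C^{1,1}([0,T])$.
- **(A2)** The initial data are independent, with a compactly supported law $\mu_0$. Each observed evolution is a pointwise limit of solutions of (1.1) along a vanishing sequence of viscosities. It satisfies (1.2) for a.e. $t$, with strains in $[-R,R]$.
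- **(A3)** For a.e. $t$, the probability measure $\eta_t$ is concentrated on pairs $(x,u)$ satisfying (1.2), and its second marginal is the law of the load.
- **(A4)** The law of $u_1$ has a nonzero absolutely continuous part.

For suitable $M$ and $R$, the evolutions and mean-field limits of [3, Theorem 2.8 and Proposition 3.7] satisfy (A1)–(A3). We fix a compact set $B\subset(-R,R)$ and define the modulus of stability
$$\omega_N(\delta):=\sup\{\|\hat a'-a'\|_B:\hat a\in A_{M,R},\ \mathcal J_N(\hat a)\le\delta^2\}.$$

### 2.2 The lower bound

**Theorem 2.1.** *Suppose that $B$ contains an interval on which $a'$ is not constant. There is $c>0$, independent of $N$ and of the sample, such that for every $0<\delta\le p$ some $\hat a\in A_{M,R}$ satisfies*
$$\mathcal J_N(\hat a)\le\delta^2,\qquad \min\big\{\|\hat a'-a'\|_B,\ \mathcal J_\eta(\hat a)^{1/2}\big\}\ge c\,p^{1/k}\delta^{1-1/k}.$$

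We use Dirichlet's theorem [7, Chapter I]: for $y\in\mathbb R^r$ and real $Q\ge1$, there is an integer $1\le m\le Q$ such that $\max_j\langle my_j\rangle\le Q^{-1/r}$.

**Lemma 2.2.** *Let $0<\delta\le p\le p_*$ and $\alpha:=p^{1/k}\delta^{1-1/k}$. There are two $1$-Lipschitz functions $P_1,P_2:\mathbb R\to[-\alpha,\alpha]$ with the following properties.*

*(a) Both satisfy $|P(s+v_j)-P(s)|\le\delta$ for all $s$ and $j$.*

*(b) Both satisfy $\|P\|_I\ge c\alpha$ on every interval $I$ of length at least $L$, where $c=c(L,p_*)>0$.*

*(c) Let $(s,w)$ be a random pair such that the law of $w$ is not singular. Then one of the two functions satisfies $\mathbb E|P(s+w)-P(s)|^2\ge c^2\alpha^2$, where $c>0$ depends only on $p_*$ and the law of $w$.*

*Proof.* We first find a frequency $\xi$ with
$$1/p\le\xi\le1/\alpha,\qquad \langle\xi v_j\rangle\le\delta/\alpha\quad\text{for all }j.\tag{2.1}$$
If $k=1$, take $\xi=1/p$. Otherwise, one of the numbers $v_j/p$ equals $\pm1$. Apply Dirichlet's theorem to the other $k-1$ with $Q=p/\alpha$. Since $Q^{-1/(k-1)}=\delta/\alpha$, the choice $\xi=m/p$ works.

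Set
$$P_1(s)=\frac{\alpha}{2\pi}\cos(2\pi\xi s),\qquad P_2(s)=\frac{\alpha}{2\pi}\sin(2\pi\xi s).$$
The Lipschitz bound and (a) follow from (2.1).

The quantity $\|\sin(2\pi\xi\,\cdot+\varphi)\|_{[0,L]}$ is continuous and positive for $\xi\ge1/p_*$. As $\xi\to\infty$ it tends to $\sqrt{L/2}$, uniformly in $\varphi$. This gives (b).

For (c), observe that
$$\sum_{j=1}^2|P_j(s+w)-P_j(s)|^2=\frac{\alpha^2}{\pi^2}\sin^2(\pi\xi w)$$
does not depend on $s$. Let $\rho\ne0$ be the density of the absolutely continuous part of the law of $w$. The function $\xi\mapsto\int\rho(w)\sin^2(\pi\xi w)\,dw$ is continuous and positive on $[1/p_*,\infty)$. By the Riemann–Lebesgue lemma it tends to $\frac12\int\rho$. Its infimum is therefore positive. ∎

*Proof of Theorem 2.1.* Let $p_*$ bound the load components on $\operatorname{supp}\mu_0$. Choose $P$ by Lemma 2.2(c), applied to $(s,w)=(a'(z_2),u_1)$ under $T^{-1}\eta_t\otimes dt$. Set
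$$\hat a(y):=a(y)+\beta\int_0^yP(a'(r))\,dr.$$
We have $|P|\le p_*$ and $\operatorname{Lip}(P)\le1$. By (A1), $\hat a\in A_{M,R}$ for some $0<\beta\le1/(2\sqrt d)$ independent of the sample and of $\delta$.

By (1.3) and Lemma 2.2(a), $\mathcal J_N(\hat a)\le d\beta^2\delta^2\le\delta^2$. By (1.3), (A3), and the choice of $P$, we have $\mathcal J_\eta(\hat a)\ge c^2\beta^2\alpha^2$.

Finally, let $B_0\subset B$ be an interval on which $a'$ is not constant. Inequality (1.4) and Lemma 2.2(b) give $\|P\circ a'\|_B\ge c\|P\|_{a'(B_0)}\ge c\alpha$. ∎

*Remark 2.3.* The residual of $\hat a$ is at most $\delta$ at *every* equilibrium for the observed loads, stable or not, and at every length. Longer observations therefore do not help. If $a$ is uniformly convex, so is $\hat a$, and their evolutions under these loads stay within $C\delta$ of each other.

The computations in [3] use viscous trajectories. Along these, the discrepancy between the two energy gradients is at most $C(\delta+|\nabla_xE-u|)$. Its mean square is $O(\delta^2+\varepsilon)$ by [3, Proposition 2.6(c)].

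## 3 Stability of the reconstruction

### 3.1 Two regimes of observation

In this section $a\in C^2$ and $\mu_0$ has a bounded density. We consider two alternative hypotheses, neither of which requires $a$ to be convex.

- **(H1)** For some $t_0\le T$, we have $a''>0$ on the interval $Z=\{\ell(t)/(d+1):0\le t\le t_0\}$. The set $B$ is a nondegenerate interval in the interior of $Z$. The support of $\mu_0$ lies in a sufficiently small neighborhood of the uniformly strained state, depending on $a,\ell,t_0,B$.
- **(H2)** $d\ge2$ and $\dot\ell(0)\ne0$. For all $y,y'\in B$, the interior of $\operatorname{supp}\mu_0$ contains a state with $z_1=y$, $z_2=y'$, and $a''(z_i)>0$ for all $i$.

*Remark 3.1.* Let $d\ge3$, $\dot\ell(0)\neq0$, and $a''>0$ outside a bounded set. Then (H2) holds for any compact $B\subset\{a''>0\}$ once $\operatorname{supp}\mu_0$ contains a large enough ball. Indeed, the length constraint can be met with $z_3$ large and positive and $z_4$ large and negative. Thus $B$ may meet many wells, and $T$ may be arbitrarily small.

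**Theorem 3.2.** *(a) Assume (H1) and let $\theta\in(0,1)$. There is $C$ such that, for every $N$ with $k=Nd\ge2$ and every $\delta\in(0,1)$,*
$$\omega_N(\delta)\le C\delta^{1-1/k}\qquad\text{with probability at least }1-\theta^k.$$
*Moreover, $\omega_N(0)=0$ almost surely.*

*(b) Assume (H2). There are $c,C>0$ such that, for every $N>C$ and every $\delta\in(0,1)$,*
$$\omega_N(\delta)\le C\delta^{1-C/N}\qquad\text{with probability at least }1-Ce^{-cN}.$$
*With at least the same probability, $\omega_N(0)=0$.*

### 3.2 Functions with several approximate periods

For a function $P$ on an interval $I$ of length $L$, define
$$q_w(P)^2:=\int_{I\cap(I-w)}|P(s+w)-P(s)|^2\,ds,\qquad \bar q(P)^2:=\frac1k\sum_{j=1}^kq_{v_j}(P)^2.$$
Note that $q_{-w}=q_w$. We spend one translation to close the interval into a circle, and use Fourier series for the others.

**Lemma 3.3.** *Let $v\in[-L/4,L/4]^k$, $0<w\le L/4$, $Q\ge1$, and $\tau>0$. Suppose that*
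$$\frac1k\sum_{j=1}^k\langle mv_j/w\rangle^2\ge\tau^2\qquad\text{for all integers }1\le m\le Q.\tag{3.1}$$
*Then every $1$-Lipschitz function $P$ on $I$ satisfies*
$$\|P\|_I\le C\Big(\frac{q_w(P)+\bar q(P)}\tau+\frac1Q\Big),$$
*where $C$ depends only on an upper bound for $L$ and a lower bound for $w$.*

*Proof.* Let $I=[0,L]$ and define
$$F(s)=P(s)+(1-s/w)\big(P(s+w)-P(s)\big),\qquad 0\le s\le w.$$
Then $F(0)=F(w)$ and $|F'|\le2$. Extend $F$ with period $w$.

On $[jw,(j+1)w]\cap I$, telescoping bounds $|F-P|$ by a sum of $j+1$ translates of $|P(\cdot+w)-P|$. Hence
$$\|F-P\|_{L^2(I)}\le Cq_w(P),\qquad \|F(\cdot+|v_j|)-F\|_{L^2(0,w)}\le q_{v_j}(P)+Cq_w(P).$$
Let $F_m$ be the orthonormal Fourier coefficients of $F$. Since $|e^{2\pi iy}-1|\ge4\langle y\rangle$, Parseval's identity and (3.1) give
$$16\tau^2\sum_{1\le|m|\le Q}|F_m|^2\le C\big(\bar q(P)^2+q_w(P)^2\big).$$
The bound on $F'$ gives $\sum_{|m|>Q}|F_m|^2\le CQ^{-2}$. We conclude by covering $I$ with $\lceil L/w\rceil$ periods and using $\tau\le1/2$. ∎

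**Lemma 3.4.** *Let $k\ge2$, and let $v$ be a random vector in $[-L/4,L/4]^k$ with density at most $\rho^k$. Let $\theta,\delta\in(0,1)$. With probability at least $1-\theta^k$, every $1$-Lipschitz $P$ with $\bar q(P)\le\delta$ satisfies*
$$\|P\|_I\le C\delta^{1-1/k},\qquad C=C(L,\rho,\theta).$$

*Proof.* For $b\le L/2$, the probability that more than half of the $|v_j|$ are smaller than $b$ is at most $(2\rho L)^k(2b/L)^{k/2}$. Choose $b=b(L,\rho,\theta)$ so that this is at most $\theta^k/2$.

Set $Q=\delta^{-(k-1)/k}$ and $\tau=\tau_0\delta^{1/k}$. Fix an index $j_0$, an integer $1\le m\le Q$, and the value $w=|v_{j_0}|>0$. The map $y\mapsto my/w \bmod 1$ sends Lebesgue measure on $[-L/4,L/4]$ to a measure with density at most $L/2+w/m\le L$. A ball of radius $\tau\sqrt k$ in $\mathbb R^{k-1}$ has volume at most $(6\tau)^{k-1}$.

Integrate in $v_{j_0}$ and sum over $j_0$ and $m$. The probability that (3.1) fails for some $w\in\{|v_1|,\dots,|v_k|\}$ is at most
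$$kQ\rho^kL(6L\tau)^{k-1}=k\rho^kL(6L\tau_0)^{k-1}.$$
For small $\tau_0=\tau_0(L,\rho,\theta)$, this is at most $\theta^k/2$ for all $k\ge2$.

Outside these two events, let $\bar q(P)\le\delta$. At least $k/2$ indices have $|v_j|\ge b$, and one of them has $q_{v_j}(P)^2\le2\delta^2$. Lemma 3.3 with $w=|v_j|$ gives the claim. ∎

### 3.3 From evolutions to translations

The next lemma is the usual stability of a branch of nondegenerate minimizers.

**Lemma 3.5.** *Let $y:[0,t_0]\to\mathbb R^d$ be a Lipschitz curve of equilibria for the load $u$, with $y(0)=x_0$ and all strains in a compact subset of $\{a''>0\}$. Then the solutions of (1.1) converge to $y$ uniformly on $[0,t_0]$.*

*Proof.* There are $r,c>0$ such that $\nabla_x^2E(t,\cdot)\ge c$ on the ball of radius $r$ about $y(t)$. As long as $e=x_\varepsilon-y$ satisfies $|e|<r$, we have $\frac{d}{dt}|e|\le-c|e|/\varepsilon+\operatorname{Lip}(y)$. Thus $|e|\le\varepsilon\operatorname{Lip}(y)/c$, which is less than $r$ for small $\varepsilon$. ∎

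*Proof of Theorem 3.2.* Let $\hat a\in A_{M,R}$ satisfy $\mathcal J_N(\hat a)\le\delta^2$, and put $g=\hat a'-a'$. The residuals are $g(z_i)-g(z_{i+1})$.

We start with an estimate used in both parts. Suppose that, on a time interval, the strains $z_i,z_{i+1}$ of an evolution stay in a compact interval on which $a''>0$. Suppose also that $z_{i+1}$ is Lipschitz and runs through a subinterval $B'\subset[-R,R]$. On $I=a'(B')$, the function $P=g\circ(a'|_{B'})^{-1}$ is $C$-Lipschitz. Applying (1.4) to $t\mapsto a'(z_{i+1}(t))$ gives
$$q_{u_i}(P)^2\le C\int_0^T|g(z_i)-g(z_{i+1})|^2\,dt.\tag{3.2}$$

*Proof of (a).* Choose a compact interval $Z'$, containing $Z$ in its interior, on which $a''>0$. Extend $a'|_{Z'}$ to an increasing bi-Lipschitz map of $\mathbb R$. For this extension, (1.2) has a unique solution. It is Lipschitz in time, uniformly in $u$, and satisfies $|z_i-\ell/(d+1)|\le C|u|$.

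If $\operatorname{supp}\mu_0$ is small enough, these strains start at the initial strains, stay in $Z'$ up to time $t_0$, and all run through $B$. Moreover, $|u_i|\le|a'(B)|/4$. By Lemma 3.5 they are the observed strains.

Averaging (3.2), with $B'=B$, over all $k$ load components gives $\bar q(P)\le C\delta$. The map $x_0\mapsto u$ is bi-Lipschitz near the uniformly strained state. Hence $v$ has density at most $\rho^k$, with $\rho$ independent of $N$. Lemma 3.4, applied to a fixed multiple of $P$, proves the estimate.

*Proof of (b).* Suppose that $\dot\ell(0)>0$, the other case being symmetric. Let $x^*$ be a state as in (H2). The implicit function theorem and Lemma 3.5 give a neighborhood $G\subset\operatorname{supp}\mu_0$ of $x^*$ and a time $t_0>0$ such that the evolutions starting in $G$ are $C^1$ on $[0,t_0]$. Differentiating (1.2), we find
$$\dot z_i=\dot\ell\;\frac{a''(z_i)^{-1}}{\sum_ja''(z_j)^{-1}}.$$
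After shrinking $G$ and $t_0$, we have $c\le\dot z_i\le C$, and the strains stay as close to those of $x^*$ as we wish. We may also assume that $x_0\mapsto u$ is bi-Lipschitz on $G$.

For $y\in B$, apply this with $z_1^*=z_2^*=y$. Take $r\le ct_0/3$ small and set $B_y=[y-r,y+r]$. Let $G_y$ consist of the states in $G$ with
$$z_1,z_2\in(y-2r,y-r),\qquad |u_1|<|a'(B_y)|/4.$$
This set is open. It is nonempty, since we may take $z_1=z_2=y-3r/2$ and adjust $z_3$. Every evolution starting in $G_y$ satisfies (3.2) with $i=1$ and $B'=B_y$.

Cover $B$ by finitely many intervals $B_{y_l}$. For each $l$, apply the same construction with $z_1^*=y_1$ and $z_2^*=y_l$. This gives an open set $G_l'$ whose evolutions satisfy $z_1\in B_{y_1}$, $z_2\in B_{y_l}$, and $\dot z_1,\dot z_2\ge c$ on a fixed interval $[0,t_1]$.

All the sets $G_{y_l}$ and $G_l'$ have positive probability. By Hoeffding's inequality, there is $\kappa>0$ such that each contains at least $\kappa N$ initial data, except with probability $Ce^{-cN}$. We may assume $\kappa N\ge2$.

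Given the set of indices falling in $G_{y_l}$, the corresponding loads $u_1^\nu$ are independent and have a bounded density. By (3.2), the mean of their $q_{u_1^\nu}(P)^2$ is at most $C\delta^2/\kappa$. Apply Lemma 3.4 with $\theta=1/2$. Outside a further event of probability $2^{-\kappa N}$, which does not depend on $\hat a$, there is a constant $c_l$ such that
$$\|g-c_l\|_{L^2(B_{y_l})}\le C\delta^{1-1/(\kappa N)}.$$
Some evolution starting in $G_l'$ satisfies $\int_0^T|g(z_1)-g(z_2)|^2\,dt\le T\delta^2/\kappa$. Its speeds are bounded below, so the triangle inequality in $L^2(0,t_1)$ gives
$$|c_1-c_l|\le C\big(\delta+\|g-c_1\|_{L^2(B_{y_1})}+\|g-c_l\|_{L^2(B_{y_l})}\big).$$
This proves the estimate in (b).

Finally, in either case the estimate holds for infinitely many $\delta\in\{1/2,1/3,\dots\}$ with at least the stated probability. On that event $\omega_N(0)=0$. In (a) we then let $\theta\to0$. ∎

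*Remark 3.6.* Minimize $\mathcal J_N$ over the elements of $A_{M,R}$ which are piecewise quadratic on a grid of small mesh $h$, as in [3]. Interpolating $a'$ shows that the minimum is $O(h^2)$, so the error on $B$ is at most $\omega_N(Ch)$. By Theorem 3.2, this is $O(h)$ with high probability once $N\ge\log(1/h)$.

Conversely, by Theorem 2.1, an estimate $\omega_N(\delta)\le K\delta$ forces $c(p/\delta)^{1/k}\le K$. Order $\log(1/\delta)$ evolutions are therefore necessary for it.

## 4 Learning from exact snapshots

### 4.1 Prescribed and adaptive schedules

We now remove all noise and allow any reconstruction method. Let
$$\mathcal C=\{a\in C^{1,1}(\mathbb R):1/2\le a''\le2\},$$
and let $B$ be a nondegenerate compact interval.

Put $U_i^\nu=u_i^\nu+\dots+u_d^\nu$ and $U_{d+1}^\nu=0$. For $a\in\mathcal C$ and $\zeta=(a')^{-1}$, the unique solution of (1.2) with load $u^\nu$ is
$$z_i=\zeta(\sigma+U_i^\nu),\qquad\text{where }\ \Phi_\nu(\sigma):=\sum_{i=1}^{d+1}\zeta(\sigma+U_i^\nu)=\ell.\tag{4.1}$$
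The strains increase with $\ell$ and sum to $\ell$, so each is $1$-Lipschitz in $\ell$. They also satisfy
$$|z_i-\ell/(d+1)|\le2dp.\tag{4.2}$$

A *schedule of size $n$* consists of sets $\Lambda_1,\dots,\Lambda_N\subset\mathbb R$, each with at most $n$ elements. Its *snapshots* are the vectors (4.1) for $\ell\in\Lambda_\nu$. This covers every choice of boundary data and observation times made in advance. The schedule may depend on the loads.

**Theorem 4.1.** *Let $k=Nd\ge2$. For almost every $v\in\mathbb R^k$ there are $c,C>0$ such that the following hold for all large $n$.*

*(a) For every schedule of size $n$ there are $a,\hat a\in\mathcal C$ with identical snapshots and*
$$\|\hat a'-a'\|_B\ge c\,\big(n\log^{2k+1}n\big)^{-(1-1/k)}.$$
*Moreover, fix a random test pair $(u,\ell)$ such that the law of $u_1$ is not singular. The two potentials can be chosen so that their equilibria $z,\hat z$ satisfy the same lower bound for $(\mathbb E|\hat z-z|^2)^{1/2}$, with $c$ depending also on that law.*

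*(b) For a suitable equispaced schedule of size $n$, any $a,\hat a\in\mathcal C$ with identical snapshots satisfy*
$$\|\hat a'-a'\|_B\le Cn^{-(1-1/k)}\log^2n.$$

*(c) There is a rule choosing $n$ snapshots, each on the basis of the earlier ones, such that any $a,\hat a\in\mathcal C$ with identical snapshots satisfy*
$$\|\hat a'-a'\|_B\le Cn^{-1}\log^3n.$$

In (a), any method gives the same output for both potentials. It therefore makes at least half the stated error on one of them.

### 4.2 Chains of snapshots

To prove (a), we must correct the wave of Lemma 2.2 so that it fits the snapshots exactly. The obstacle is that snapshots may share stresses and form long chains, along which small residuals add up. We choose the potential so that this does not happen.

Call the set of stresses $\{\sigma+U_i^\nu:1\le i\le d+1\}$ of a snapshot a *cluster*. A *path* is a finite sequence of moves on the real line, each of one of two kinds.

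- A *slide* goes from any $s$ to any $s'$ and costs $|s-s'|$.
- A *hop* goes between two points of one cluster and costs nothing.

The *shift* of a path is the sum of the increments of its hops. Set
$$\Gamma_K=\{w\cdot v:w\in\mathbb Z^k,\ |w|_1\le K\},$$
and let $|\gamma|_\Gamma$ be the least $K$ with $\gamma\in\Gamma_K$. The increment of each hop belongs to $\Gamma_d$.

For almost every $v$ there is $c>0$ such that
$$|w\cdot v|\ge c|w|_1^{-k}\qquad\text{for all }w\in\mathbb Z^k\setminus\{0\}.\tag{4.3}$$
Indeed, within a fixed ball, the set of $v$ with $|w\cdot v|<|w|_1^{-k}$ has measure $O(|w|_1^{-k-1})$. This is summable in $w$, so the Borel–Cantelli lemma applies.

Fix such a $v$ and define
$$m=\lceil3\log_2n\rceil,\quad K=Nd(d+1)m,\quad \lambda=c_0K^{-k},\quad h=\frac{\lambda}{96(d+1)(2K+1)^k\,n}.$$
By (4.3), we can choose $c_0=c_0(v)\le1$ so that distinct elements of $\Gamma_K$ are at least $2\lambda$ apart.

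**Proposition 4.2.** *For all large $n$ and every schedule of size $n$, there is a Lipschitz function $\zeta$ with $3/4\le\zeta'\le5/4$ such that every path of cost at most $h$ has its shift in $\Gamma_K$.*

*Proof.* Let $X_j$, $j\in\mathbb Z$, be independent and uniform on $[-1,1]$. Set
$$\zeta(s)=s+\frac\lambda8\sum_jX_j\,\big(1-|s/\lambda-j|\big)_+.$$
Then $3/4\le\zeta'\le5/4$ and $|\zeta(s)-s|\le\lambda/8$. By (4.1), each cluster point is within $\lambda/8$ of its position for $\zeta=\mathrm{id}$. Hence there is a deterministic set $S$ of at most $Cn/h$ points such that every cluster point is always within $h$ of $S$.

Suppose that some path has cost at most $h$ and shift outside $\Gamma_K$. Deleting its initial slides, we may assume that it starts at a cluster point, within $h$ of some $s^*\in S$.

The word length $|\cdot|_\Gamma$ of the partial shifts starts at $0$, changes by at most $d$ per hop, and ends above $K$. It therefore visits each interval $[jd,(j+1)d)$ with $0\le j<K/d$. This gives $N(d+1)m$ hops whose preceding partial shifts are distinct elements of $\Gamma_K$.

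Among these hops, $m$ start at the same index $i$ of snapshots of the same evolution $\nu$. Order their partial shifts as $\gamma_1<\dots<\gamma_m$. The hop corresponding to $\gamma_l$ starts within $2h$ of $s^*+\gamma_l$. Since $\Phi_\nu$ is $\frac54(d+1)$-Lipschitz,
$$\operatorname{dist}(Y_l,\Lambda_\nu)\le3(d+1)h\quad(1\le l\le m),\qquad Y_l:=\Phi_\nu(s^*+\gamma_l-U_i^\nu).\tag{4.4}$$

We bound the probability of (4.4) for fixed $s^*,\nu,i,\gamma_1,\dots,\gamma_m$. Let $y_l$ be the largest argument of $\zeta$ occurring in $Y_l$, and let $j_l$ be an integer nearest to $y_l/\lambda$. The variable $Y_l$ is affine in the $X_j$. All contributions to the coefficients are nonnegative, so the coefficient of $X_{j_l}$ is at least $\lambda/16$.

For $l'<l$ we have
$$y_{l'}\le y_l-2\lambda\le(j_l-1)\lambda,$$
so $Y_{l'}$ does not depend on $X_{j_l}$. Conditioned on all the other variables, $Y_l$ has density at most $8/\lambda$. The $l$-th condition in (4.4) thus has conditional probability at most
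$$\frac8\lambda\cdot6(d+1)hn=\frac1{2(2K+1)^k}.$$
Applying this successively for $l=m,m-1,\dots,1$, we see that (4.4) has probability at most $2^{-m}(2K+1)^{-km}$.

There are at most $(2K+1)^{km}$ choices of the $\gamma_l$ and $Cn/h$ choices of $(s^*,\nu,i)$. The probability that a forbidden path exists is therefore at most
$$C\frac nh2^{-m}\le\frac{CK^{2k}}n.$$
This is less than $1$ for large $n$, uniformly in the schedule. ∎

### 4.3 The optimal rates

*Proof of Theorem 4.1(a).* Take $\zeta$ from Proposition 4.2 and let $a'=\zeta^{-1}$. Put $\delta=h/K$. Let $P_0$ be either function of Lemma 2.2, with $\alpha=p^{1/k}\delta^{1-1/k}$.

Consider a path from $s$ to $s'$ of cost $\rho\le h$. Its shift $\gamma$ belongs to $\Gamma_K$, and $|s'-s-\gamma|\le\rho$. Therefore
$$|P_0(s')-P_0(s)|\le\rho+K\delta=\rho+h.$$
By subdividing slides, a path of arbitrary cost $\rho$ splits into at most $\rho/h+1$ paths of cost at most $h$. Hence every path satisfies
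$$|P_0(s')-P_0(s)|\le2\rho+h.\tag{4.5}$$

We now use McShane's infimal convolution [14] for the cost of paths:
$$P(s):=\inf\{P_0(s')+2\rho:\text{ some path from }s\text{ to }s'\text{ has cost }\rho\}.$$
The empty path and (4.5) give $P_0-h\le P\le P_0$. Prefixing a slide shows that $P$ is $2$-Lipschitz. Prefixing a hop shows that $P$ is constant on every cluster.

Define $\hat a'=a'+\frac18P\circ a'$. Then $4/5\le a''\le4/3$ and $3/5\le\hat a''\le5/3$, so both potentials belong to $\mathcal C$. By (1.3), every snapshot of $a$ solves (1.2) for $\hat a$. By uniqueness, the snapshots coincide.

The interval $a'(B)$ has length between $\frac45|B|$ and $\frac43|B|$. Lemma 2.2(b) and (1.4) give
$$\|\hat a'-a'\|_B\ge c\alpha-Ch.$$
Here $\delta\asymp(n\log^{2k+1}n)^{-1}$ and $h/\alpha=K(\delta/p)^{1/k}\to0$. This proves the first bound.

For the second, choose $P_0$ by Lemma 2.2(c), with $s=a'(z_2)$ and $w=u_1$ taken from the test equilibrium of $a$. Subtracting the first equilibrium equations of the two potentials yields
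$$2\big(|\hat z_1-z_1|+|\hat z_2-z_2|\big)\ge\tfrac18|P(s+u_1)-P(s)|\ge\tfrac18\big(|P_0(s+u_1)-P_0(s)|-h\big).$$
It follows that $(\mathbb E|\hat z-z|^2)^{1/2}\ge c\alpha-Ch$. ∎

For the upper bounds we use another consequence of the Borel–Cantelli lemma. For almost every $y\in\mathbb R^r$ there is $c>0$ such that
$$\max_j\langle my_j\rangle\ge c\,(m\log^2(2m))^{-1/r}\qquad\text{for all integers }m\ge1.\tag{4.6}$$

*Proof of Theorem 4.1(b).* Choose an interval $B'\supset B$ of length at least $8p$. Take $n$ equispaced lengths whose mean strains $\ell/(d+1)$ span the $2dp$-neighborhood of $B'$. By (4.2), every strain runs through $B'$ over this range of lengths.

Let $g=\hat a'-a'$, and let $z(\ell)$ be the equilibria of $a$. Each residual $g(z_i(\ell))-g(z_{i+1}(\ell))$ is uniformly Lipschitz and vanishes on the schedule. It is therefore $O(1/n)$ throughout the range.

The interval $I=a'(B')$ has length between $4p$ and $2|B'|$. On it, $P=g\circ\zeta$ is uniformly Lipschitz and satisfies $q_{v_j}(P)\le C/n$ for all $j$.

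Apply (4.6) to $(v_j/|v_1|)_{j\ge2}$. Then (3.1) holds with
$$w=|v_1|,\qquad Q=n^{1-1/k},\qquad \tau=cn^{-1/k}\log^{-2}n.$$
Lemma 3.3 gives the claim. ∎

*Proof of Theorem 4.1(c).* The rule builds the long chain that Proposition 4.2 excludes. Let $w=|v_1|$ and $w'=|v_2|$. For each $e\in\{\pm w,\pm w'\}$, some evolution has adjacent strains $z_i,z_j$ with $a'(z_j)-a'(z_i)=e$ at every length.

Given a strain $y$, monotonicity and (4.2) allow us to find by bisection a length with $|z_i-y|\le n^{-2}$. This takes $O(\log n)$ snapshots. Put $y'=z_j$. Every $\tilde a\in\mathcal C$ consistent with the data satisfies
$$|\tilde a'(y')-\tilde a'(y)-e|\le2n^{-2}.$$

Start from $y=0$, and keep track of the sum $s$ of the increments used. Take $e=w$ if $s<w'$, and $e=-w'$ otherwise. Then $s$ follows the rotation by $w$ on $[0,w+w')$.

The first $r$ points of this orbit are $Cr^{-1}\log^2r$-dense. Indeed, put $\beta=w/(w+w')$. Dirichlet's theorem gives coprime integers $b,q$ with $1\le q\le r$ and $|q\beta-b|\le1/r$. By (4.6), $q\ge cr/\log^2r$, and the first $q$ multiples of $\beta$ are $2/q$-dense modulo $1$.

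From each of the $r$ points, make a bounded number of further steps $\pm w$. This extends the density to a fixed interval containing $a'(B)-a'(0)$ for every $a\in\mathcal C$. With $r=\lfloor cn/\log n\rfloor$, at most $n$ snapshots are used.

Every pair $(y,s)$ so obtained satisfies $|\tilde a'(y)-\tilde a'(0)-s|\le C/n$ for all consistent $\tilde a$. The strains $y$ are therefore $Cn^{-1}\log^3n$-dense in $B$. The claim follows because the stresses are $2$-Lipschitz. ∎

*Remark 4.3.* The loss in the exponent comes from keeping the loads constant. The general model of [3] allows a control $\dot u=f(u)$, although its rod example takes $f\equiv0$.

Let $d\ge2$, $\ell\equiv0$, and $u(t)=(t-T/2,0,\dots,0)$. Then $z_2=\dots=z_{d+1}=-z_1/d$. If two potentials in $\mathcal C$ share $n$ equispaced snapshots of this single evolution, the difference $g$ of their stresses satisfies $|g(y)-g(-y/d)|\le C/n$ on a fixed interval centered at $0$. Iterating $O(\log n)$ times gives $|g(y)-g(0)|\le Cn^{-1}\log n$ there. On that interval, one ramped load does asymptotically better than any fixed number of generic constant loads with a prescribed schedule.

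*Remark 4.4.* We have not determined the exact powers of the logarithm in Theorem 4.1, nor the best constant $C$ in the exponent $1-C/N$ under (H2).
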